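# Arbitrarily Fast Fault Estimation in Analytic Nonlinear Systems: Steady-State Conditions for Residual Generators with Linear Dynamics

Claude

*Autonomous unpublished manuscript*

*Abstract*:

Residual generators made of a static output injection, a stable linear filter and a linear readout are studied for real analytic systems with step or sinusoidal faults, noise-free measurements and a compact forward invariant operating set. Exact designs require an identity throughout the state space. We show that, when the error is only required to be small, existence is decided by the stationary behavior of the process.

First, the best accuracy attainable after an arbitrarily short settling time equals the best asymptotic accuracy, and it is zero if and only if a Hautus-type test on measures holds. This is true for linear and for analytic injections, under exact disturbance decoupling, and without assuming that the process is stable.

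Second, suppose that there are no disturbances, that the steady-state response is analytic and exponentially attracting, and that the steady-state output is an injective immersion of the exo-system state. Then a smooth nonlinear injection achieves the error bound $\varepsilon e^{-\alpha t}$ for $t\ge t_1$, for any positive $\varepsilon,\alpha,t_1$. For a scalar step fault, the condition on the output is also necessary.

The order of the generator depends on the specification. For step faults, any asymptotic rate is obtained in closed form. The formula is illustrated on a chemical reactor that has no exact generator of any order.

*Keywords*: Nonlinear fault estimation, residual generators, output injection, tunable functional observers

## 1. Introduction

An estimate of a fault is useful only if it arrives in time to act on it. Linear filters are attractive for this task, because they are globally stable and their eigenvalues are set directly. The question is for which nonlinear processes they can be both accurate and fast.

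Venkateswaran & Kravaris (2025), continuing Kravaris & Venkateswaran (2021) and Venkateswaran et al. (2022), characterize the generators with linear dynamics and linear readout that reproduce the fault exactly when correctly initialized. They treat both linear and nonlinear output injection. Their condition is an identity among Lie derivatives. Like the conditions for linearization or immersion by output injection (Krener & Isidori, 1983; Jouan, 2003), it is very restrictive. It fails at every order for the textbook reactor of Section 4.

Designs of wider applicability give up part of this structure. KKL observers can be made arbitrarily fast under observability assumptions, but their readout inverts a nonlinear map (Kazantzis & Kravaris, 1998; Andrieu & Praly, 2006; Andrieu, 2014). Kravaris (2025) uses nonlinear functions of output derivatives. Mohajerin Esfahani & Lygeros (2016) and Ghanipoor et al. (2022) keep a linear filter and attenuate the effect of the nonlinearity by optimization.

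The present work keeps the generator of Venkateswaran & Kravaris (2025). It replaces exactness by a prescribed error bound after a prescribed time, as is done for tunable observers (Bernard et al., 2022). There are two main results. Both concern analytic systems on a compact forward invariant set, with step or sinusoidal faults and without noise.

- **Accuracy** (Proposition 2). The optimal accuracy of disturbance-decoupled generators does not depend on the settling time, and a necessary and sufficient test decides whether it is zero. For step faults in disturbance-free processes that settle to equilibria, no nonlinear estimator has better worst-case accuracy than generators with analytic injection.
- **Rate** (Proposition 3). Without disturbances, and with an analytic, exponentially attracting steady state, every exponential error bound can be met by nonlinear injection, provided the steady-state output embeds the exo-system state. The transient spectrum may vary with the unknown fault, and no nonresonance or observability of the state is needed.

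Section 2 formulates the problem and reduces it to an approximation problem. Section 3 solves that problem and specializes the solution to step faults and additive sensor faults. Section 4 treats the reactor.

## 2. Disturbance-decoupled fault estimation with prescribed accuracy and speed

Consider a process in cascade with a linear exo-system:

$$\dot x=F(x,x_o)+E(x)w,\qquad \dot x_o=Rx_o,\qquad y=H(x,x_o)+K(x)w,\qquad f=Qx_o \tag{2.1}$$

Here $x\in\mathbb R^n$, $x_o\in\mathbb R^{n_o}$, $y\in\mathbb R^p$, $f\in\mathbb R$ is the fault and $w$ is a piecewise continuous disturbance. The vector $x_o$ may also carry other faults and unknown parameters.

Put $\xi=(x,x_o)$. For $w=0$, let $L$ be the Lie derivative along (2.1), let $\varphi_t$ be the flow, and set $U_tg=g\circ\varphi_t$. Unless stated otherwise, we assume:

**(A1)** The functions in (2.1) are real analytic and $R$ is skew-symmetric. The initial states form a compact set $\mathcal K$ that is forward invariant for $w=0$.

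This covers steps, sinusoids and their sums. Ramps are treated only in Proposition 5. We write $\|g\|_k$ for the maximum on $\mathcal K$ of the derivatives of $g$ of order at most $k$.

A *generator* is a system

$$\dot z=Az+\beta(y),\qquad \hat f=Cz+\delta(y) \tag{2.2}$$

with $A$ Hurwitz and $\beta,\delta$ smooth on $\mathbb R^p$. Its injection is called linear or analytic if $\beta,\delta$ are. It is *decoupled* if, for all $\xi(0)\in\mathcal K$, the signal $\hat f$ is independent of $w$ as long as the solution exists. Given $\varepsilon,t_1,Z>0$ and $\alpha\ge0$, the specification is

$$|\hat f(t)-f(t)|\le\varepsilon e^{-\alpha t}\qquad\text{for } t\ge t_1,\quad \xi(0)\in\mathcal K,\quad |z(0)|\le Z. \tag{2.3}$$

*Approximate design conditions*

Let $P(\lambda)=\lambda^s+\sum_{j<s}P_j\lambda^j$ be the characteristic polynomial of $A$. The *numerator* of (2.2) is

$$v(\lambda,y)=\sum_{j=0}^s\lambda^jv_j(y)=P(\lambda)\big[C(\lambda I-A)^{-1}\beta(y)+\delta(y)\big].$$

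Eliminating $z$ gives

$$P\Big(\frac d{dt}\Big)\hat f=\sum_{j=0}^s\frac{d^j}{dt^j}v_j(y). \tag{2.4}$$

Conversely, any such equation is realized by

$$\hat f=z_s+v_s(y),\qquad \dot z_j=z_{j-1}-P_{j-1}\hat f+v_{j-1}(y),\qquad j=1,\dots,s,\quad z_0=0. \tag{2.5}$$

Subtract the equations (2.4) for $w$ and for $w=0$, and extend the differences by zero to $t<0$. The generator is decoupled exactly when the resulting right side vanishes as a distribution. Thus decoupling is a property of the numerator. It is preserved by sums and by multiplication by polynomials in $\lambda$.

The *parity function* of a numerator is

$$u=\sum_{j=0}^sL^j(v_j\circ H). \tag{2.6}$$

Up to the sign of the $v_j$, the exact condition of Venkateswaran & Kravaris (2025, eqs. (3.1) and (3.26)) is $u=P(L)f$. We will only need the *defect* $e=u-f$ of some parity function to be small.

**Proposition 1:** *Let $v$ be a numerator of degree $s$ whose defect satisfies*

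$$|U_tL^je|\le c_je^{-\alpha t}\quad\text{on }\mathcal K,\qquad t\ge0,\quad 0\le j<n_o .$$

*Then, for all $\varepsilon>c_0$ and $t_1,Z>0$, specification (2.3) is met at $w=0$ by a generator of order $s+n_o$ whose numerator is a polynomial multiple of $v$. Here $R$ may be any matrix, and $\mathcal K$ any compact set whose trajectories exist for all $t\ge0$.*

**Proof:** Put $N=s+n_o$ and $P_\ell=(1+\lambda/\ell)^N$. Let $r_\ell$ be the remainder of $P_\ell$ modulo the characteristic polynomial of $R$. Then $r_\ell(L)f=P_\ell(L)f$, and $r_\ell\to1$ coefficientwise as $\ell\to\infty$. Realize the denominator $\ell^NP_\ell$ and the numerator $\ell^Nr_\ell v$ by (2.5). This gives

$$P_\ell\Big(\frac d{dt}\Big)(\hat f-f)=U_t\,r_\ell(L)e .$$

The right side is bounded by $(c_0+o(1))e^{-\alpha t}$. The impulse response of $1/P_\ell$ is nonnegative, and its integral against $e^{\alpha t}$ is $(1-\alpha/\ell)^{-N}\to1$. Hence the forced response is also bounded by $(c_0+o(1))e^{-\alpha t}$.

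The first $N$ initial derivatives of $\hat f-f$ grow at most polynomially in $\ell$. The free response is therefore $O(\ell^c(1+t)^Ne^{-\ell t})$ for some $c$, which is $o(1)e^{-\alpha t}$ on $t\ge t_1$. □

The proof allows $Z$ to grow polynomially with $\ell$. It therefore covers a generator that has been running on bounded data before the fault occurs at $t=0$.

Analyticity enters through a form of Mittag-Leffler's summation method (see Hardy, 1949).

**Lemma 1:** *For each $\tau>0$ there are real polynomials $q_k$ with the following property. If $\mathcal Y$ is compact and $g(t,\zeta)$ is analytic near $[0,\tau]\times\mathcal Y$, then $q_k(\partial_t)g(0,\zeta)\to g(\tau,\zeta)$ uniformly on $\mathcal Y$, together with all $\zeta$-derivatives. In particular, $q_k(L)u\to U_\tau u$ in every $\|\cdot\|_m$ when $u$ is analytic near $\mathcal K$.*

**Proof:** By Runge's theorem, $1/(1-\tau\omega)$ is a locally uniform limit of polynomials $\sum_j\gamma_{kj}\omega^j$ on $\mathbb C\setminus[1/\tau,\infty)$. By symmetry, the coefficients may be taken real. Put $q_k=\sum_j\gamma_{kj}\lambda^j/j!$. On a contour closely surrounding $[0,\tau]$,

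$$q_k(\partial_t)g(0,\zeta)=\frac1{2\pi i}\oint g(t,\zeta)\sum_j\gamma_{kj}t^{-j-1}\,dt\ \longrightarrow\ \frac1{2\pi i}\oint\frac{g(t,\zeta)}{t-\tau}\,dt=g(\tau,\zeta).$$

The same argument applies to each $\zeta$-derivative. □

## 3. Solution of the approximate design conditions

Fix the class of injections, either linear or analytic. Let $\mathcal P\subset C(\mathcal K)$ be the space of parity functions of all decoupled numerators in this class, of all degrees. Put

$$d=\inf_{u\in\mathcal P}\|u-f\|_0 .$$

A complex measure $\mu$ on $\mathcal K$ is *silent* if it annihilates $\mathcal P$. It is a *mode of frequency* $\omega\in\mathbb R$ if

$$\int U_tg\,d\mu=e^{i\omega t}\int g\,d\mu\qquad\text{for all } g\in C(\mathcal K),\ t\ge0 .$$

**Proposition 2:** *Assume (A1).*

*a) Every decoupled generator in the class has $\sup_{\xi(0)\in\mathcal K}\limsup_{t\to\infty}|\hat f-f|\ge d$. For all $\varepsilon>d$ and $t_1,Z>0$, some decoupled generator in the class satisfies (2.3) with $\alpha=0$.*

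*b) $d=0$ if and only if*

$$\int f\,d\mu=0\quad\text{for every silent mode }\mu\text{ for which } i\omega \text{ is an eigenvalue of } R. \tag{3.1}$$

*If $R=0$, then $d$ is the maximum of $\int f\,d\mu$ over the real, silent, invariant measures of total variation at most $1$.*

*c) In the absence of disturbances, a mode is silent if and only if $\int H\,d\mu=0$ (linear injection), or if and only if its image measure $H_*\mu$ vanishes (analytic injection).*

**Proof:** a) The second assertion follows from Proposition 1 with $\alpha=0$.

For the first, suppose $d>0$. The Hahn–Banach and Riesz theorems give a real silent measure $\mu$ of total variation $1$ with $\int f\,d\mu=d$. Since $L\mathcal P\subset\mathcal P$, Lemma 1 yields

$$\int U_tu\,d\mu=0\qquad\text{for all } u\in\mathcal P,\ t\ge0. \tag{3.2}$$

Run any decoupled generator from $z(0)=0$, and integrate (2.4) over the initial state $\xi$ with respect to $\mu$. By (3.2), $P(d/dt)\int\hat f\,d\mu=0$, so $\int\hat f\,d\mu\to0$. Choose $t_k\to\infty$ with $e^{Rt_k}\to I$. The errors are uniformly bounded, so Fatou's lemma gives

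$$d=\lim_k\int(f-\hat f)(t_k)\,d\mu\le\int\limsup_{t\to\infty}|\hat f-f|\;d|\mu| .$$

b) i) <u>Necessity</u>: If $d=0$, every silent measure annihilates $f$.

ii) <u>Sufficiency</u>: Suppose $d>0$ and take $\mu$ as in a). Diagonalizing $R$ gives $f=\sum_\omega f_\omega$ with $U_tf_\omega=e^{i\omega t}f_\omega$. Choose $\omega$ with $\int f_\omega\,d\mu\ne0$. Let $\mu_\omega$ be a weak* limit point, as $T\to\infty$, of the Krylov–Bogolyubov averages

$$g\ \mapsto\ \frac1T\int_0^Te^{-i\omega t}\int U_tg\,d\mu\,dt .$$

Then $\mu_\omega$ is a mode of frequency $\omega$, and it is silent by (3.2). Moreover $\int f\,d\mu_\omega=\int f_\omega\,d\mu\ne0$, so (3.1) fails.

If $R=0$, then $\mu_0$ is real, has total variation at most $1$, and gives $f$ the integral $d$. No silent measure of total variation at most $1$ gives more.

c) A mode satisfies $\int Lg\,d\mu=i\omega\int g\,d\mu$. It is therefore silent exactly when it annihilates $v\circ H$ for every function $v$ in the class. In the analytic case, these functions $v$ are dense in $C(H(\mathcal K))$. □

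*Remark 3.1*: For a linear system, the first moment of a silent mode, if nonzero, is an unobservable eigenvector. In this sense (3.1) extends the test of Hautus (1969). Observing a measure through its output distributions is the idea of ensemble observability (Zeng et al., 2016). The test applies to oscillating and chaotic processes as well.

**Corollary 1:** *Assume (A1), $R=0$ and no disturbances. Suppose that every trajectory in $\mathcal K$ approaches the set $\mathcal E$ of equilibria in $\mathcal K$. For linear injection, $d=0$ if and only if $f=cH$ on $\mathcal E$ for some row vector $c$. For analytic injection,*

$$d=\tfrac12\max\{f(\xi)-f(\xi'):\ \xi,\xi'\in\mathcal E,\ H(\xi)=H(\xi')\}, \tag{3.3}$$

*and no estimator driven by $y$, linear or not, has worst-case asymptotic error below this value.*

**Proof:** Let $\mu$ be invariant and let $g$ vanish on $\mathcal E$. Then $\int g\,d\mu=\int U_tg\,d\mu\to0$. So the invariant measures are exactly the measures on $\mathcal E$, and the linear case follows from Proposition 2 by linear algebra.

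If $H_*\mu=0$ and $\mu$ has total variation at most $1$, its positive and negative parts have the same image under $H$, of mass at most $1/2$. Bounding $f$ by its maximum and minimum on each fiber of $H$ gives "$\le$" in (3.3). Half the difference of two point masses gives equality. Finally, two equilibria with the same output give any estimator the same data. □

## Estimation with an arbitrary exponential rate

We now take $w=0$, write $a=x_o$, and add two assumptions.

**(A2)** There is a compact, convex, semialgebraic, $e^{Rt}$-invariant set $\mathcal X$ with nonempty interior, and a map $\pi$ analytic near $\mathcal X$, such that:

- the graph $\Sigma=\{(\pi(a),a):a\in\mathcal X\}$ is invariant and contained in $\mathcal K$;
- every trajectory in $\mathcal K$ has $a\in\mathcal X$ and $\eta:=x-\pi(a)\to0$;
- the solutions of the variational equation for $\eta$ along $\Sigma$ are bounded by $ce^{-\gamma_0t}|\eta(0)|$, with fixed $c,\gamma_0>0$.

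**(A3)** The steady-state output $h(a)=H(\pi(a),a)$ is injective on $\mathcal X$ and has injective differential there.

Assumption (A2) describes a stable steady-state response (see Isidori & Byrnes, 2008). For a scalar step, it holds near any compact branch of equilibria with Hurwitz Jacobian. For sinusoids, it holds at small amplitude near such an equilibrium, because the contraction argument that produces the bounded solution is valid for complex $a$.

**Proposition 3:** *Assume (A1), (A2) and $w=0$. If (A3) holds, then for all $\varepsilon,\alpha,t_1,Z>0$ there is a generator (2.2) with smooth injection that satisfies (2.3).*

*Conversely, suppose $R=0$ and each component of $x_o$ is estimated by some generator with error tending to zero. Then (A3) holds. In particular, (A3) is necessary and sufficient for a scalar step fault $x_o=f$.*

The difficulty is that the transient exponents depend on the unknown $a$, so a fixed notch filter cannot remove them. The proof uses two lemmas and the following normalizations.

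Fix $0<\gamma<\gamma_0$ and an integer $m\ge\alpha/\gamma$. Add to $\mathcal K$ the forward orbit of a thin tube $\{a\in\mathcal X,\ |\eta|\le\eta_0\}$. This preserves (A1) and (A2). Write $g\equiv g'$ if the $\eta$-derivatives of $g-g'$ of order less than $m$ vanish on $\Sigma$. Both $L$ and $U_t$ respect this relation.

**Lemma 2:** *If $g$ is smooth and vanishes on $\Sigma$, then $\|U_tg\|_k=O(e^{-\gamma t})$ for every $k$. If $g\equiv0$, then $\|U_tg\|_0\le c\|g\|_me^{-m\gamma t}$, with $c$ independent of $g$.*

**Proof:** We have $\dot\eta=\tilde F(a,\eta)$ with $\tilde F(a,0)=0$. Linearized stability and compactness give $|\eta(t)|\le ce^{-\gamma t}$ on $\mathcal K$. By Gronwall's inequality, the variational equation along any trajectory in $\mathcal K$ still has uniform decay rate $\gamma_0$.

Each derivative of $\eta(t)$ with respect to the initial state solves this variational equation with a forcing term. The derivatives of $e^{Rt}a$ are bounded. Hence each forcing term is $O(|\eta(t)|)$ or contains a derivative of $\eta(t)$ of lower order. By induction, all these derivatives are $O(e^{-\gamma t})$.

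The first claim follows by the chain rule, since all $a$-derivatives of $g$ vanish on $\Sigma$. For the second, Taylor's formula gives $|g|\le c\|g\|_m|\eta|^m$ in the tube, and this bound is trivial outside it. □

We may also assume $p=n_o$. Indeed, (A3) gives a smooth left inverse of $h$. A polynomial map $\psi$ that is $C^1$-close to it satisfies $\|D(\psi\circ h)-I\|<1/2$ on the convex set $\mathcal X$, and we replace $y$ by $\psi(y)$.

Now $h$ is an analytic diffeomorphism near $\mathcal X$. Choose a smooth map $\phi$ on $\mathbb R^{n_o}$ that equals $h^{-1}$ near $h(\mathcal X)$, and put $\sigma=\phi\circ H$. Then $\sigma=a$ on $\Sigma$. Near $\Sigma$, the map $\sigma$ is analytic and $H=h\circ\sigma$.

For smooth functions $g(a)$, define

$$L_og=Dg(a)Ra,\qquad S_0g=g\circ\sigma,\qquad S_{j+1}=LS_j-S_jL_o .$$

Every $S_jg$ is a parity function with smooth injection.

**Lemma 3:** *There are an integer $N$ and functions $c_j,d_j$, analytic near $\mathcal X$, such that for every smooth $g$*

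$$g(a)\equiv\sum_{j=0}^NS_j(c_jg),\qquad S_{N+1}g\equiv\sum_{j=0}^NS_j(d_jg). \tag{3.4}$$

**Proof:** Put $\sigma_t=e^{-Rt}\,\sigma\circ\varphi_t$ and $S(t)g=g\circ\sigma_t$. Then $S_j$ is the $j$-th derivative of $S(t)$ at $t=0$. Since $\sigma_t=a$ on $\Sigma$, Taylor's formula gives

$$S(t)g\equiv\sum_{|\kappa|<m}\frac{(\sigma_t-a)^\kappa}{\kappa!}\,\partial^\kappa g(a)\equiv\sum_{|\nu|,|\kappa|<m}\eta^\nu\,\partial_a^\kappa\big(b_{\nu\kappa}(t,a)\,g(a)\big). \tag{3.5}$$

The last form is obtained by expanding in $\eta$ and moving the coefficients inside the derivatives by Leibniz's rule. In this form, replacing $g$ by $cg$ multiplies the coefficient vector $b=(b_{\nu\kappa})\in\mathbb R^r$ by $c$.

The vector $b(t,a)$ is analytic near $[0,\infty)\times\mathcal X$, and $b_j=\partial_t^jb(0,\cdot)$ represents $S_j$. By Lemma 2, $\sigma_t-a=e^{-Rt}U_t(\sigma-a)$ tends to zero with all derivatives. Hence $b(t,\cdot)$ tends, with all derivatives, to the constant vector $b_\infty$ that represents $g\mapsto g(a)$.

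Let $\mathcal O$ be the ring of germs of real analytic functions along $\mathcal X$. Such a ring is Noetherian for every compact semianalytic set (Frisch, 1967). So the submodule $\mathcal N\subset\mathcal O^r$ generated by all the $b_j$ is generated by some $b_0,\dots,b_N$. This gives the second relation in (3.4). The first follows once we show that $b_\infty\in\mathcal N$.

Fix $a_0\in\mathcal X$ and $k$. The $k$-jet of $b(t,\cdot)$ at $a_0$ is an analytic curve in a finite-dimensional space. It therefore stays in the span of its derivatives at $t=0$, and so does its limit.

Let $\mathfrak m$ be the ideal of functions vanishing at $a_0$. Since $\mathcal X$ is convex, Taylor's formula shows that a function with zero $k$-jet at $a_0$ lies in $\mathfrak m^{k+1}$. Thus

$$b_\infty\in\mathcal N+\mathfrak m^{k+1}\mathcal O^r\qquad\text{for every }k .$$

Krull's theorem states that, for a finitely generated module $\mathcal M$ over a Noetherian ring, $\bigcap_k\mathfrak m^k\mathcal M$ is annihilated by an element of $1+\mathfrak m$ (Matsumura, 1986, Theorem 8.9). Applied to $\mathcal O^r/\mathcal N$, it gives $c\in\mathcal O$ with $c(a_0)=1$ and $cb_\infty\in\mathcal N$.

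By compactness, finitely many such functions $c$ have no common zero in $\mathcal X$. The sum of their squares is a unit of $\mathcal O$, so $b_\infty\in\mathcal N$. □

**Proof of Proposition 3:** i) <u>Necessity</u>: At an equilibrium, $\hat f$ tends to $\delta(h(a))-CA^{-1}\beta(h(a))$. Applying this to each component of $x_o$ gives a smooth left inverse of $h$ on $\mathcal X$. Since $\mathcal X$ is the closure of its interior, (A3) follows.

ii) <u>Sufficiency</u>: By Lemma 2 and Proposition 1, it suffices to find parity functions $u$ with

$$u\equiv f\qquad\text{and}\qquad\|u-f\|_m\ \text{arbitrarily small}. \tag{3.6}$$

Lemma 3 gives the first property and Lemma 1 will give the second. The task is to obtain both at once.

*Step 1: a lift of $L$.* Let $\mathcal X_1$ be a compact $e^{Rt}$-invariant neighborhood of $\mathcal X$, near which $h,c_j,d_j$ are analytic. Let $\vartheta$ be a smooth cutoff that is supported in its interior and equals $1$ near $\mathcal X$. For $\mathbf g=(g_0,\dots,g_N)$ smooth on $\mathcal X_1$, define the parity function

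$$\Phi\mathbf g=\sum_{j=0}^NS_j(\vartheta g_j).$$

The map $\Phi$ is continuous from $C^{m+N}(\mathcal X_1)$ to $\|\cdot\|_m$. Since $LS_j=S_{j+1}+S_jL_o$, Lemma 3 gives

$$L\Phi\mathbf g\equiv\Phi\nabla\mathbf g,\qquad \nabla=L_o+M(a),\qquad (M\mathbf g)_j=g_{j-1}+d_jg_N,\quad g_{-1}=0. \tag{3.7}$$

The operator $\nabla$ generates the group $(W_t\mathbf g)(a)=\mathcal T(t,a)\,\mathbf g(e^{Rt}a)$, where the analytic matrix $\mathcal T$ solves $\partial_t\mathcal T=\mathcal TM(e^{Rt}a)$, $\mathcal T(0,a)=I$. Differentiating $U_{t-t'}\Phi W_{t'}\mathbf g$ with respect to $t'$ and using (3.7), we get

$$U_t\Phi\mathbf g\equiv\Phi W_t\mathbf g. \tag{3.8}$$

Finally, $v_j\circ H=S_0(v_j\circ h)$ near $\Sigma$. So the parity function of any numerator $v$ satisfies

$$\sum_jL^j(v_j\circ H)\equiv\Phi\Psi v,\qquad\text{where}\quad\Psi v=\sum_j\nabla^j(v_j\circ h,0,\dots,0). \tag{3.9}$$

*Step 2: a solution that uses the future.* Put $\mathbf c=(c_0,\dots,c_N)$ and $u_\tau=\Phi(\mathbf c\,Qe^{-R\tau}a)$. The function $u_\tau-Qe^{-R\tau}a$ is a combination, with coefficients bounded in $\tau$, of the fixed functions $\Phi(\mathbf c\,a_i)-a_i\equiv0$. By Lemma 2,

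$$U_\tau u_\tau\equiv f,\qquad \|U_\tau u_\tau-f\|_m\to0\quad\text{as }\tau\to\infty .$$

Fix a large $\tau$. It remains to replace $U_\tau u_\tau$ by a parity function.

*Step 3: prediction and correction.* Let $v$ be a numerator of $u_\tau$. Approximate its coefficients by polynomials, with sufficiently many derivatives, on a ball containing $H(\mathcal K)\cup h(\mathcal X_1)$. Call the resulting numerator $\tilde v$ and its parity function $\tilde u$. Both $\tilde u$ and $\Psi\tilde v$ are analytic. With $q_k$ from Lemma 1, define the parity function

$$u=q_k(L)\tilde u+\Phi\big(W_\tau\Psi v-q_k(\nabla)\Psi\tilde v\big).$$

By (3.7) and (3.9), $q_k(L)\tilde u\equiv\Phi\,q_k(\nabla)\Psi\tilde v$. Hence, by (3.8) and (3.9), for every $k$

$$u\equiv\Phi W_\tau\Psi v\equiv U_\tau u_\tau\equiv f .$$

Apply Lemma 1 to $U_t\tilde u$ and to $W_t\Psi\tilde v$. As $k\to\infty$,

$$u\ \longrightarrow\ U_\tau\tilde u+\Phi W_\tau\Psi(v-\tilde v)\qquad\text{in }\|\cdot\|_m .$$

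This limit tends to $U_\tau u_\tau$ as $\tilde v\to v$. Choosing first $\tau$, then $\tilde v$, then $k$ gives (3.6). □

*Remark 3.2*: Nonlinear injection cannot be dropped. Take $\dot x=(1+x^2)(f-x)$, $y=x$, with $x,f\in[0,1]$ and $f$ constant. Corollary 1 gives $d=0$ for linear injection. However, the Laplace transform of each nonzero transient has a pole at $-(1+f^2)$. By (2.4), a rate $\alpha>2$ would force a linear numerator to vanish on the whole interval $[-2,-1]$, and hence identically.

*Remark 3.3*: Analyticity cannot be dropped either. Take $\dot x=-x$, $y=J(x)f$, where $J$ is smooth, $J(0)=1$, and $J=0$ for $x\ge1$. From $x(0)=2$, the fault is invisible until $t=\ln2$.

*Remark 3.4*: When disturbances are present, Proposition 3 applies to any signals that are unaffected by $w$ and satisfy (A1)–(A3). These may be outputs of a slow decoupled prefilter whose states are included in $x$. The resulting cascade is decoupled, but it need not have the single-stage form (2.2).

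## Closed-form design for step faults

Let $R=0$, and let $\rho(a)=(\rho_1,\dots,\rho_n)$ list the eigenvalues of $F_x(\pi(a),a)$. Define

$$\chi_l(\lambda,a)=\prod_{\nu\in\mathbb N^n,\ |\nu|=l}\Big(1-\frac\lambda{\nu\cdot\rho(a)}\Big).$$

This is the normalized characteristic polynomial of the linearized $L$ acting on forms of degree $l$ in $\eta$. Its coefficients are therefore real and smooth in $a$. Similar products over exo-system eigenvalues appear in the $k$-fold internal model of output regulation (Huang, 2004).

For a scalar fault $a=f$ with any base point $a_*\in\mathcal X$, and for vector $a$, respectively, put

$$V(\lambda,a)=a_*+\int_{a_*}^a\prod_{l=1}^{m-1}\chi_l(\lambda,a')^l\,da',\qquad\quad V(\lambda,a)=Qa\prod_{l=1}^{m-1}\chi_l(\lambda,a)^{l+1}. \tag{3.10}$$

Extend the coefficients smoothly outside a neighborhood of $\mathcal X$. In the scalar case, the degree is $s_m=n\binom{n+m-1}{n+1}$. In particular, $s_2=n$.

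**Proposition 4:** *Assume (A1)–(A3), $R=0$, $w=0$ and $m\ge2$. Smoothness may replace analyticity. Let $\phi$ be a smooth left inverse of $h$.*

*a) The numerator $v=V(\lambda,\phi(y))$ gives $u\equiv f$. Let $P$ be any monic Hurwitz polynomial of at least the same degree. Then the generator with denominator $P$ and numerator $P(0)v$ has error $O(e^{-\alpha t})$, for every $\alpha$ below both $m\gamma_0$ and the decay rate of $P$.*

*b) Let $a=f$ and $p=1$. Suppose that, on some open interval in $\mathcal X$, the linearization is observable and the numbers $\nu\cdot\rho(a)$, $1\le|\nu|<m$, are distinct and have nonzero derivatives. If a single numerator gives $u\equiv f$ for all smooth sensors that agree with $H$ to first order on $\Sigma$, then its degree is at least $s_m$.*

**Proof:** a) Fix $a$ and put $\sigma=\phi\circ H$. By Taylor's formula,

$$u\equiv\sum_{|\kappa|<m}\frac1{\kappa!}\,(\partial_a^\kappa V)(L,a)\,(\sigma-a)^\kappa. \tag{3.11}$$

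The term $\kappa=0$ equals $V(0,a)=f$. For $|\kappa|=k\ge1$, the function $(\sigma-a)^\kappa$ vanishes to order $k$ in $\eta$. By Leibniz's rule, $\partial_a^\kappa V$ is divisible by $\chi_k\cdots\chi_{m-1}$. By the Cayley–Hamilton theorem, $\chi_l(L,a)$ raises the order of vanishing from $l$ to at least $l+1$. So all these terms are $\equiv0$.

The error satisfies $P(d/dt)(\hat f-f)=P(0)U_te$, and $U_te=O(e^{-m\gamma t})$ for every $\gamma<\gamma_0$.

b) For such a numerator $v$, put $V(\lambda,a)=v(\lambda,h(a))$, and take $\phi=h^{-1}$ locally. Fix $a$ in the interval. There are no resonances below degree $m$, so there are complex Poincaré coordinates $\zeta$ with $L\zeta_i\equiv\rho_i\zeta_i$.

Write $\sigma-a\equiv\sum_\nu b_\nu\zeta^\nu$. The first-order coefficients are nonzero by observability, and the others vary freely with the sensor. The coefficient of $\zeta^\nu$ in (3.11) gives

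$$\sum_{k=1}^{|\nu|}\frac1{k!}\,\partial_a^kV(\nu\cdot\rho,a)\,\big[(\sigma-a)^k\big]_\nu=0 .$$

As polynomials in the free coefficients, the brackets are linearly independent. For $k=|\nu|$ the bracket is a nonzero constant. For $k<|\nu|$ it has no constant term, and its linear part is a nonzero form in the $b_{\nu'}$ with $|\nu'|=|\nu|-k+1$.

Hence $\partial_a^kV$ vanishes on the curve $\lambda=\nu\cdot\rho(a)$ for $1\le k\le|\nu|$. Differentiate these identities repeatedly along the curve. Since $\nu\cdot\rho'(a)\ne0$, the polynomial $\partial_aV(\cdot,a)$ has a root of multiplicity at least $|\nu|$ at $\nu\cdot\rho(a)$. It is not the zero polynomial, because $\partial_aV(0,a)=1$. Its degree is therefore at least $\sum_{|\nu|<m}|\nu|=s_m$. □

Formula (3.10) uses only the steady-state map and the Jacobian eigenvalues. It assigns the asymptotic rate, but not the settling time.

## Additive sensor faults, including ramps

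**Proposition 5:** *Let $\dot x=F(x)$ and $y=H(x)+Jf$ be analytic, with constant $J\ne0$, $F(0)=0$, $H(0)=0$ and $F_x(0)$ Hurwitz. Let $R$ be any matrix with spectrum on the imaginary axis. Let $\mathcal K$ be any compact set of initial states whose $x$-components lie in the basin of $0$. Then every specification (2.3) can be met with linear injection.*

**Proof:** Use Lemmas 1 and 2 for the $x$-system alone, on a compact forward invariant set in the basin, with $\Sigma=\{0\}$. Choose $c$ with $cJ=1$, and put $X=\chi_1\cdots\chi_{m-1}$. Then $e_0=X(L)cH\equiv0$, and $X(R)$ is invertible.

For fixed $\tau$ we have $q_k(R)\to e^{R\tau}$. For large $k$, let $r_k$ be the polynomial of least degree with $r_k(R)=(q_k(R)X(R))^{-1}$. These polynomials converge to a limit $r^\tau$, whose coefficients grow at most polynomially in $\tau$.

The numerator $r_kq_kX\,cy$ has defect $r_k(L)q_k(L)e_0\equiv0$. As $k\to\infty$, this defect tends to $U_\tau r^\tau(L)e_0$ in $\|\cdot\|_m$. By Lemma 2, that limit tends to zero as $\tau\to\infty$. Lemma 2 and Proposition 1 complete the proof. □

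## 4. Application: Estimation of a cooling fault in an exothermic reactor

Consider the dimensionless stirred tank reactor of Uppal et al. (1974):

$$\dot c=1-c-kc,\qquad \dot\theta=-(1+\mathrm{St})\theta+Bkc+\mathrm{St}\,f,\qquad y=\theta,\qquad k=\mathrm{Da}\,e^\theta \tag{4.1}$$

Here $c$ is the concentration, $\theta$ is the temperature, and $f$ is a step fault in the coolant temperature. The constants $B,\mathrm{Da},\mathrm{St}$ are positive.

<u>No exact generator exists</u>: The exact condition reads $\sum_{j\le s}L^jv_j(\theta)=P(0)f$, with $P(0)\ne0$. Suppose it holds on an open box. Both sides are polynomials in $(c,f)$, so it holds for all $(c,f)$.

For $s\ge2$, the terms of degree $s$ give $(Y\partial_\theta)^sv_s=0$, where $Y=Bkc+\mathrm{St}\,f$. Differentiate with respect to $\theta$, then set $c=1$ and choose $f$ so that $Y=0$. This gives $(Bk)^sv_s'=0$, so the top term of the sum vanishes.

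Repeating the argument leads to $s=1$. There the coefficient of $c$ forces $v_1'=0$, and the coefficient of $f$ then forces $P(0)=0$. So the exact condition fails at every order, even with nonlinear injection.

<u>The steady-state conditions hold</u>: Every equilibrium satisfies

$$f=\phi(\theta):=\frac1{\mathrm{St}}\Big[(1+\mathrm{St})\theta-\frac{Bk}{1+k}\Big].$$

By Corollary 1, any accuracy is attainable after any settling time, on every compact forward invariant set whose trajectories approach equilibria. Multiple steady states are allowed. On a compact branch of equilibria with Hurwitz Jacobian, $\phi$ is a left inverse of $h$. Proposition 3 then meets every specification (2.3), for initial states in any compact subset of the basin of the branch.

<u>A second-order design</u>: At equilibrium, the Jacobian has trace $-(2+\mathrm{St}+k)+Bk/(1+k)$ and determinant $\mathrm{St}(1+k)\phi'(\theta)$. Up to irrelevant constants, (3.10) with $m=2$ gives

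$$v_0=\phi(\theta),\qquad v_2=\frac{\theta-\ln(1+k)}{\mathrm{St}},\qquad v_1=(1+\mathrm{St})v_2+\frac1{\mathrm{St}}\Big[\theta+\frac B{1+k}\Big].$$

For any $P_0,P_1>0$, the generator is

$$\dot z_1=P_0(v_0-\hat f),\qquad \dot z_2=z_1-P_1\hat f+P_0v_1,\qquad \hat f=z_2+P_0v_2 .$$

Direct differentiation shows that, along every trajectory,

$$\Big(\frac{d^2}{dt^2}+P_1\frac d{dt}+P_0\Big)(\hat f-f)=-\frac{P_0\,k}{\mathrm{St}(1+k)^2}\;\dot\theta\,(\dot\theta+B\dot c).$$

The right side is quadratic in the velocities. With sufficiently fast filter eigenvalues, the estimate therefore converges at twice the exponential rate of the reactor, whichever exponentially stable steady state the reactor approaches.

## 5. Conclusions

For analytic processes on a compact forward invariant set, with step or sinusoidal faults, the accuracy of a disturbance-decoupled generator with linear dynamics is limited only by stationary behavior. Shortening the settling time does not reduce it. Without disturbances, and under (A2) and (A3), nonlinear output injection also removes every limit on the convergence rate, even when no exact generator exists.

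The results have three main limitations. Propositions 2, 3 and 5 give no bound on the order. Noise amplification has not been estimated, and it should be expected to grow as the specification is tightened. Ramps are covered only for additive sensor faults.
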